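# Exact Growth Exponents for DeepSDP with Valid Cuts on Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepSDP is a semidefinite programming (SDP) verifier for neural networks (NNs). It contains valid cuts, called repeated nonlinearities, that couple pairs of neurons. We determine how much these cuts gain, and how much more is gained by linear cuts on larger groups. For single-layer NNs, the repeated nonlinearities turn the hidden layer into an optimal transport problem. For a random NN with $n$ neurons drawn from a sphere of fixed dimension $D\ge3$, they reduce the certified bound from order $n$ to order $n^{1-1/D}$, while the true maximum has order $\sqrt n$. After all valid linear cuts on $k$ neurons are added, the expected bound is $n^{\beta_k+o(1)}$, where
$$\beta_k=\max\Big\{\frac12,\ 1-\frac2D+\frac1D\prod_{j=1}^{k-2}\frac{D-j}{2D-j}\Big\}\qquad(2\le k\le D+2).$$
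Larger fixed groups do not lower the exponent. Hence cuts of bounded size recover the true exponent if and only if $D\le4$. For bias-free NNs on a ball of dimension at least 19, a polynomial gap survives even all quadratic cuts on $n^{o(1)}$ neurons.

## 1 Introduction

Safety verification of an NN reduces to bounding its output over a set of inputs. We consider the single-layer ReLU network
$$f(x)=\sum_{i=1}^n\sigma_i\max\{0,z_i(x)\},\qquad z_i(x)=w_i^{\rm T}x+b_i,$$
and the value $\mathrm{OPT}=\max_{x\in\mathcal X}f(x)$. The input set $\mathcal X\subset\mathbb R^d$ is an ellipsoid or a rectangle with nonempty interior.

Raghunathan et al. [14] introduced an SDP bound on OPT and compared it with a linear relaxation on random NNs. The DeepSDP of Fazlyab et al. [8] adds the repeated nonlinearities, which express that all neurons apply the same function with slope in $[0,1]$. Zhang [17] studied tightness through the collinearity of Gram vectors. Azuma, Kim and Yamashita [2] applied collinearity to DeepSDP, and later treated NNs that split into blocks of two neurons [3].

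In [2], the repeated nonlinearities are dropped, because a tight relaxation stays tight when cuts are added. This leaves a natural question: *when the relaxation is not tight, how much of the gap do such cuts close?*

Many stronger cuts are known. They include linear cuts added to the SDP [4], convex hulls of $k$ neurons [15], doubly nonnegative constraints [16], and the complete set of quadratic constraints for the repeated ReLU [13]. Mao et al. [12] showed that multi-neuron relaxations are incomplete, using NNs with several hidden layers. To our knowledge, no earlier work determines how the bound grows with the width when cuts couple neurons.

We prove the following.

1. DeepSDP is a partial transport problem from the neurons with $\sigma_i>0$ to those with $\sigma_i<0$, maximized over the moments of the input (Theorem 3.1).
2. On random NNs, DeepSDP with all linear cuts on $k$ neurons has the exponent $\beta_k$. This holds for every ellipsoid and rectangle, with or without biases (Theorem 5.4).
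3. For bias-free NNs on the unit ball, quadratic cuts on two neurons do not change these exponents. Quadratic cuts on any fixed number of neurons leave an exponent of at least $1-8/(d-2)$ (Theorems 5.5 and 5.6).

The table lists $\beta_k$. The exponent is $1$ without cuts, and the true exponent is $1/2$.

| | $k=2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|
| $D=2$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $D=3$ | 2/3 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $D=4$ | 3/4 | 17/28 | 15/28 | 71/140 | 1/2 | 1/2 |
| $D=5$ | 4/5 | 31/45 | 19/30 | 64/105 | 379/630 | 3/5 |

The extreme values $1-1/D$ and $1-2/D$ are the classical exponents for random matchings [1, 7] and for convex functions [5]. The intermediate values come from cuts whose neurons lie at $k-1$ different length scales, each cancelling the error left by the previous ones.

Section 2 fixes the relaxations and the random model, and Section 3 gives the transport formula. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 concludes.

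## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B(y,R)$ for a closed ball, and $S^D\subset\mathbb R^{D+1}$ for the unit sphere. Gram vectors are bold, and their norm is $\|\cdot\|$. The uniform probability measure on $\mathcal X$ is $\mu$, and $\mu(F)=\int F\,d\mu$. The symbol $\mathbb E$ refers to the randomness of the NN.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\mathcal X$, $k$ and a small parameter $\kappa>0$. The width $n$ is always sufficiently large.

### 2.2 DeepSDP and valid cuts

As in [6], we write $\max\{0,z\}=(z+|z|)/2$. Let the Gram vectors $\mathbf e$, $\mathbf x_j$ and $\mathbf a_i$ represent $1$, $x_j$ and $|z_i|$, with $\|\mathbf e\|=1$. Put
$$\mathbf z_i=\sum_jw_{ij}\mathbf x_j+b_i\mathbf e,\qquad \bar z_i=\langle\mathbf e,\mathbf z_i\rangle,\qquad s_i=\langle\mathbf e,\mathbf a_i\rangle .$$
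A quadratic inequality is imposed on Gram vectors by replacing its monomials with inner products. We call $(\mathbf x_j)$ *admissible* if it satisfies the quadratic inequality of the ellipsoid, or the $d$ inequalities $(x_j-\underline x_j)(x_j-\overline x_j)\le0$ of the rectangle. Admissible vectors are bounded.

In these variables, the primal form of DeepSDP [2, 8] maximizes
$$\tfrac12\sum_i\sigma_i(\bar z_i+s_i)\tag{1}$$
over admissible $(\mathbf x_j)$ and vectors $\mathbf a_i$ with
$$s_i\ge|\bar z_i|,\qquad\|\mathbf a_i\|\le\|\mathbf z_i\|,\tag{2}$$
$$\|\mathbf a_i-\mathbf a_j\|\le\|\mathbf z_i-\mathbf z_j\|.\tag{3}$$
The constraints (3) are the repeated nonlinearities. The dual is strictly feasible: take positive multipliers in (2) and (3) and large ones for the input constraints. So the primal and dual values agree. All our lower bounds remain valid if $\|\mathbf a_i\|=\|\mathbf z_i\|$ is required.

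**Definition 2.1.** A *valid cut on $k$ neurons* is an inequality $Q(x,a_S)\ge0$, with $|S|\le k$, that holds whenever $x\in\mathcal X$ and $a_i=|z_i(x)|$ for $i\in S$. It is *linear* or *quadratic* if the polynomial $Q$ has degree at most one or two, respectively.

Cuts may depend on the weights and on $\mathcal X$, and may involve all the inputs. We consider four maximal values of (1):

- $V_0$, for DeepSDP without (3);
- $V$, for DeepSDP;
- $V_k$, for DeepSDP with all linear cuts on $k$ neurons;
- $L_k$, for these linear cuts alone, without any semidefinite constraint.

Clearly $\mathrm{OPT}\le V_k\le\min\{V,L_k\}$.

### 2.3 Random networks and known results

**Assumption 2.2.** We have $z_i(x)=\langle\theta_i,\hat x\rangle$, where either $\hat x=(x,1)$ and $D=d$ (with biases), or $\hat x=x$ and $D=d-1$ (without biases). The $\theta_i$ are uniform on $S^D$, the $\sigma_i$ are uniform on $\{-1,1\}$, and all are independent. The dimension $D\ge2$ is fixed.

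This assumption is in force everywhere except in Section 3.1. We write $z_\theta(x)=\langle\theta,\hat x\rangle$ and set
$$\xi_k=\prod_{j=1}^{k-2}\frac{D-j}{2D-j}\quad(2\le k\le D+2),\qquad \xi_k=0\quad(k\ge D+2).$$
Then $\beta_k=\max\{1/2,\ 1-(2-\xi_k)/D\}$ for all $k\ge2$. We use three known results.

**(F1)** [7] An optimal Euclidean matching between two independent uniform samples of size $N$ on $S^D$ has expected length $O(N^{1-1/D})$ if $D\ge3$, and at most $N^{1/2+o(1)}$ if $D=2$.

**(F2)** [9] Let $n$ independent points of $\mathbb R^D$ have a common density bounded below on a ball, and fix $c>0$. With probability $1-O(1/n)$, every box of any orientation that lies in the ball and has volume at least $n^{c-1}$ contains one of the points.

**(F3)** [10] Let $h$ be defined on an open convex subset of $\mathbb R^D$. Suppose that $h((1-\lambda)a+\lambda b)\le(1-\lambda)h(a)+\lambda h(b)+\Delta$ for all $a,b$ and $\lambda\in[0,1]$. Then $|h-\psi|\le C_D\Delta$ for some convex function $\psi$.

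## 3 DeepSDP as a transport problem

### 3.1 Elimination of the hidden layer

Let $N_\pm=\{i:\pm\sigma_i>0\}$. A *partial plan* is a matrix $\pi\ge0$ on $N_+\times N_-$ whose row sums $\pi_{i\cdot}$ and column sums $\pi_{\cdot j}$ are at most $\sigma_i$ and $|\sigma_j|$.

**Theorem 3.1.** For every single-layer NN,
$$2V=\max_{(\mathbf x_j)}\min_\pi\Big[\sum_i\sigma_i\bar z_i+\sum_{i,j}\pi_{ij}\|\mathbf z_i-\mathbf z_j\|+\sum_{i\in N_+}(\sigma_i-\pi_{i\cdot})\|\mathbf z_i\|-\sum_{j\in N_-}(|\sigma_j|-\pi_{\cdot j})|\bar z_j|\Big],$$
where $(\mathbf x_j)$ is admissible and $\pi$ is a partial plan. Moreover, some optimal solution has all $\mathbf a_i$ collinear with $\mathbf e$, and hence has rank at most $d+1$.

*Proof.* Replacing $\mathbf a_i$ by $s_i\mathbf e$ preserves (1)–(3). So for fixed $(\mathbf x_j)$ we maximize $\sum\sigma_is_i$ subject to
$$|\bar z_i|\le s_i\le\|\mathbf z_i\|,\qquad |s_i-s_j|\le\|\mathbf z_i-\mathbf z_j\|.\tag{4}$$
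As in Kantorovich duality, keep only $s_i\le\|\mathbf z_i\|$, $s_j\ge|\bar z_j|$ and $s_i-s_j\le\|\mathbf z_i-\mathbf z_j\|$ for $i\in N_+$ and $j\in N_-$. If $s$ satisfies these constraints, then
$$s'_l=\min\Big\{\|\mathbf z_l\|,\ \min_{j\in N_-}\big(s_j+\|\mathbf z_l-\mathbf z_j\|\big)\Big\}$$
satisfies (4), with $s'\ge s$ on $N_+$ and $s'\le s$ on $N_-$. The reduced linear program therefore has the same value. Its dual gives the minimum over $\pi$. ∎

The relaxation can be loose even for one neuron. Let $f(x)=\max\{0,x-1\}$ on $[-1,1]$, so that $\mathrm{OPT}=0$. A unit vector $\mathbf x_1$ with $\langle\mathbf e,\mathbf x_1\rangle=1/2$ gives $V_0=V\ge1/4$. Thus the tightness statement for ellipsoids in the April 2025 version of [2, Theorem 5.6] needs further hypotheses. We do not use it.

### 3.2 First estimates for random networks

**Proposition 3.2.** We have $\mathbb E\,\mathrm{OPT}\asymp\sqrt n$ and $\mathbb EV_0\asymp n$. Both $\mathbb EV$ and $\mathbb EL_2$ are $O(n^{1-1/D})$ if $D\ge3$, and at most $n^{1/2+o(1)}$ if $D=2$.

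*Proof.* The contraction principle [11, Theorem 4.12] gives $\mathbb E\,\mathrm{OPT}\le C\,\mathbb E|\sum\sigma_i\theta_i|\le C\sqrt n$. For distinct $x,x'\in\mathcal X$, the central limit theorem gives $\mathbb E\max\{f(x),f(x')\}=\frac12\mathbb E|f(x)-f(x')|\ge c\sqrt n$.

Clearly $V_0\le Cn$. For the reverse bound, take $\mathbf e=1$ and $\mathbf x_j=x_j$ in $L^2(\mu)$. Let $s_i=\|\mathbf z_i\|$ on $N_+$ and $s_i=|\bar z_i|$ on $N_-$. Then (1) has expectation $\frac n4\mathbb E(\|\mathbf z_1\|-|\bar z_1|)\ge cn$.

In the problems defining $V$ and $L_2$, we have $0\le s_i\le C$ and $|s_i-s_j|\le C|\theta_i-\theta_j|$. Discard the excess neurons of the more frequent sign, whose expected number is at most $\sqrt n$, and match the rest by (F1). Finally,
$$\sum_i\sigma_i\bar z_i\le C\Big|\sum_i\sigma_i\theta_i\Big|,\tag{5}$$
and the right-hand side has expectation $O(\sqrt n)$. ∎

## 4 Upper bounds for linear cuts

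Fix $3\le k\le D+2$ and $\kappa\in(0,1/2)$, and let $s$ be feasible for $L_k$. We show that $s_i$, as a function of $\theta_i$, has a slowly varying gradient on average.

### 4.1 A three-point inequality

Write $\theta_i=\theta_{i0}(1,y_i)$ and $Y=\{y_1,\dots,y_n\}\subset\mathbb R^D$. Let $\Lambda=\max_{\mathcal X}|\hat x|$, and define $g(y_i)=s_i/(\Lambda|\theta_{i0}|)$.

For $x\in\mathcal X$, the function $y\mapsto|\langle(1,y),\hat x\rangle|/\Lambda$ is convex and 1-Lipschitz. Its subgradient inequality yields the following linear cuts on $k$ neurons. For $y^0,\dots,y^{k-1}\in Y$, $u_j=y^j-y^0$ and $\lambda_j\ge0$,
$$\sum_{j=1}^{k-1}\lambda_j\big(g(y^j)-g(y^0)\big)\ge-\Big|\sum_{j=1}^{k-1}\lambda_ju_j\Big|.\tag{6}$$
In particular, $g$ is 1-Lipschitz.

By the definition of $\xi_k$, we can choose $0<\alpha_2<\dots<\alpha_k=1$ with $\alpha_2\le\xi_k+\kappa$ and
$$(D-m+1)(\alpha_{m+1}-\alpha_m)<D\alpha_m\qquad(2\le m<k).\tag{7}$$
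Put $\rho_m=n^{(\alpha_m-1)/D}$ and $\varphi_m=\rho_m/\rho_{m+1}$. Then $\rho_k=1$ and $\varphi_m\to0$.

An *$m$-box* has $m-1$ sides of length $\rho_m/(10D)$ and $D-m+1$ sides of length $\rho_m\varphi_m/(10D)$. By (7), its volume is at least $n^{c-1}$. By (F2), with probability $1-O(1/n)$, every $m$-box in $B(0,\sqrt D+4)$ meets $Y$, for $2\le m<k$. We work on this event. In particular, every ball of radius $\rho_2$ in this region meets $Y$.

The oscillation of the gradient is measured by
$$\Omega(y,R)=\min_{G\in\mathbb R^D}\operatorname{Lip}\big(g-\langle G,\cdot\rangle;\ Y\cap B(y,R)\big)\le1 .$$
We also put
$$\Theta(y,R)=\rho_3\Big(1+\sum_{m=3}^{k-1}\frac{\Omega(y,R+\rho_m)}{\rho_m}\Big)\ge\Omega(y,R).$$
In the next two lemmas, $|y|\le\sqrt D+1$ and $8\rho_2\le R\le1$. We abbreviate these two quantities to $\Omega$ and $\Theta$. We fix a minimizer $G$, and write $h=g-\langle G,\cdot\rangle$ and $h_j=h(y^j)-h(y^0)$.

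**Lemma 4.1.** For $y^0,y^1,y^2\in Y\cap B(y,R)$ and $\lambda_1,\lambda_2\ge0$,
$$\lambda_1h_1+\lambda_2h_2\ge-C\Theta\,|\lambda_1u_1+\lambda_2u_2|.$$

*Proof.* For each unit vector $e$, there are points of $Y$ within $\rho_2$ of $y\pm Re/2$. So a linear function with gradient $G'$ has Lipschitz constant at least $|G'|/2$ on $Y\cap B(y,R)$. It follows that $|G|\le4$, and that $h$ is $5\Omega(y,R+\rho_m)$-Lipschitz on $Y\cap B(y,R+\rho_m)$.

Let $r=\lambda_1u_1+\lambda_2u_2$, and let $C_0$ be a large constant. If $\lambda_2|u_2|\le C_0|r|$, then $\lambda_1|u_1|\le(C_0+1)|r|$, and the claim holds because $h$ is $\Omega$-Lipschitz on $Y\cap B(y,R)$. Otherwise, we use the remaining $k-3$ points in (6) to cancel $r$.

Let $U_m=\operatorname{span}(u_2,\dots,u_m)$, and let $v_m$ be the component of $r$ orthogonal to $U_m$. For $m=3,\dots,k-1$, stop if $v_{m-1}=0$. If not, choose $y^m\in Y$ with
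$$\frac{u_m}{\rho_m}=-a\frac{v_{m-1}}{|v_{m-1}|}+q_m+\omega,\qquad a\in[\tfrac14,\tfrac12],\quad|q_m|\le\tfrac14,\quad|\omega|\le\varphi_m,$$
where $q_m\in U_{m-1}$ and $\omega$ is orthogonal to both $U_{m-1}$ and $v_{m-1}$. Such a point exists, because the permitted region contains an $m$-box. Orthogonal projection gives
$$v_m=v_{m-1}+\nu_m\Big(\frac{u_m}{\rho_m}-q_m\Big),\qquad\nu_m=\frac{a|v_{m-1}|}{a^2+|\omega|^2}.$$
Hence $|v_{m-1}|\le\nu_m\le4|v_{m-1}|$ and $|v_m|\le4\varphi_m|v_{m-1}|$. In particular, $|v_m|\le C|r|\rho_3/\rho_{m+1}$.

Each of the vectors $u_2/|u_2|,\ u_3/\rho_3,\ u_4/\rho_4,\dots$ has norm at most 1 and distance at least $1/4$ from the span of its predecessors. So every $q_m$ has bounded coordinates in this basis of $U_{m-1}$. The last residual $v$ can therefore be written as
$$v=\lambda_1u_1+\lambda_2'u_2+\sum_{m\ge3}\lambda_mu_m,$$
where
$$|v|\le C\rho_3|r|,\qquad|\lambda_2'-\lambda_2||u_2|\le C|r|,\qquad\lambda_m\rho_m=\nu_m+O\Big(\sum_{l>m}\nu_l\Big)=\nu_m\big(1+O(\varphi_m)\big).$$
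All the coefficients are nonnegative when $C_0$ and $n$ are large. By (6) and $|G|\le4$,
$$\lambda_1h_1+\lambda_2'h_2+\sum_{m\ge3}\lambda_mh_m\ge-5|v|.$$
It remains to note that $|(\lambda_2'-\lambda_2)h_2|\le C\Omega|r|$ and $|\lambda_mh_m|\le C|r|(\rho_3/\rho_m)\,\Omega(y,R+\rho_m)$. ∎

### 4.2 Decay of the oscillation

**Lemma 4.2.** Let $K\ge16D$, $K\rho_2\le\rho\le1/K$ and $R=K\rho$. The average of $\Omega(y',\rho)$ over $y'\in B(y,R/8)$ is at most $C(\Omega/K+\varphi_2\Theta)$, where $C$ does not depend on $K$.

*Proof.* Put $\Gamma=\Omega+\varphi_2\Theta\le2\Theta$. Extend $h$ from $Y\cap B(y,R)$ to an $\Omega$-Lipschitz function on $B(y,R)$.

First, we show that $h$ satisfies the hypothesis of (F3) on $B(y,R/2)$ with $\Delta=C\rho_2\Gamma$. If $|a-b|\le4\rho_2$, this follows from the Lipschitz bound. Otherwise, choose $y^1,y^2\in Y$ within $\rho_2$ of $a,b$. A 2-box along the segment $[y^1,y^2]$ provides $y^0\in Y$ and $\lambda'\in[0,1]$ with
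$$|y^0-(1-\lambda')y^1-\lambda'y^2|\le\rho_2\varphi_2,\qquad|\lambda-\lambda'||y^1-y^2|\le\rho_2 .$$
Lemma 4.1 gives $h(y^0)\le(1-\lambda')h(y^1)+\lambda'h(y^2)+C\Theta\rho_2\varphi_2$. Returning to $a$, $b$ and $\lambda$ costs at most $C\Omega\rho_2$.

Thus $|h-\psi|\le C\rho_2\Gamma$ in the interior of $B(y,R/2)$, for some convex $\psi$. Its oscillation is at most $C\Gamma R$, so $\psi$ is $C\Gamma$-Lipschitz on $B(y,R/4)$. With $t=2\sqrt D\rho$ and the standard basis $(e_j)$, put
$$J(y')=\sum_{j=1}^D\big[\psi(y'+te_j)+\psi(y'-te_j)-2\psi(y')\big].$$
Let $p$ be a subgradient of $\psi$ at $y'$. The convex hull of the points $\pm te_j$ contains $B(0,2\rho)$, so
$$0\le\psi(y'+u)-\psi(y')-\langle p,u\rangle\le J(y')\qquad(|u|\le2\rho).\tag{8}$$
The integral of a second difference over $B(y,R/8)$ is a signed integral of a first difference over the symmetric difference of that ball and a translate. This set has volume at most $CtR^{D-1}$. Hence the average of $J$ is at most $C\Gamma\rho^2/R$.

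Now take distinct $y^0,y^1\in Y\cap B(y',\rho)$. Using a 2-box, choose $y^2\in Y$ with $u_2=\rho(-au_1/|u_1|+\omega)$, where $a\in[1/4,1/2]$ and $|\omega|\le\varphi_2$. For $\lambda_2=|u_1|/(a\rho)$, we have $|u_1+\lambda_2u_2|\le4\varphi_2|u_1|$. By (8), $h_2\le\langle p,u_2\rangle+J(y')+C\rho_2\Gamma$. Lemma 4.1 and $|p|\le C\Theta$ then give
$$h_1-\langle p,u_1\rangle\ge-C|u_1|\Big(\frac{J(y')+\rho_2\Gamma}{\rho}+\varphi_2\Theta\Big).$$
Exchanging $y^0$ and $y^1$ gives the opposite inequality. So $\Omega(y',\rho)$ is at most $C$ times the expression in parentheses. Average over $y'$, and use $\rho/R=1/K$ and $\rho_2/\rho\le1/K$. ∎

The next step is an iteration of Campanato type, borrowed from elliptic regularity theory. Define the nondecreasing function
$$I(\rho)=\int_{|y|\le\sqrt D+\rho}\Omega(y,\rho)\,dy .$$

**Lemma 4.3.** For $0<\rho\le2\sqrt D$, we have $I(\rho)\le Cn^\kappa(\rho+\rho_2)$.

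*Proof.* Let $M=1+\sum_{m=3}^{k-1}I(2\rho_m)/\rho_m$. Integrate Lemma 4.2 over $|y|\le\sqrt D+R$. Since $I(R+\rho_m)\le I(2R)+I(2\rho_m)$ and $\varphi_2\rho_3=\rho_2$, we obtain
$$I(\rho)\le C\big(K^{-1}+\varphi_2\big)I(2K\rho)+C\rho_2M\qquad(K\rho_2\le\rho\le1/K).$$
Fix $K$ so large that the first coefficient is at most $(2K)^{\kappa-1}$ for large $n$. Iterate until the radius exceeds $1/K$, where $I\le C$. This gives
$$I(\rho)\le C(\rho^{1-\kappa}+\rho_2M)\qquad(K\rho_2\le\rho\le2\sqrt D).$$
Substituting $\rho=2\rho_m$ yields $M\le Cn^\kappa+C\varphi_2M$, and hence $M\le Cn^\kappa$. This proves the lemma for $\rho\ge K\rho_2$. Monotonicity covers smaller $\rho$. ∎

### 4.3 Bounding the objective

**Proposition 4.4.** For every fixed $k\ge2$, we have $\mathbb EL_k\le n^{\beta_k+o(1)}$.

*Proof.* By Proposition 3.2 and monotonicity in $k$, we may assume $3\le k\le D+2$. By (5), it suffices to bound $\sum\sigma_is_i$. Since $0\le s_i\le C$, events of probability $O(1/n)$ can be ignored.

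Split the neurons into $D+1$ classes according to the coordinate of $\theta_i$ with the largest modulus. By symmetry, we treat only the class with $y_i\in[-1,1]^D$. Its contribution is $\Lambda\sum\sigma_i|\theta_{i0}|g(y_i)$, which we bound by dyadic chaining.

Divide $[-1,1]^D$ dyadically down to side $\rho_*\asymp n^{(\kappa-1)/D}$. With probability $1-O(1/n)$, every resulting cube $T$ of side $\rho$ contains at most $Cn\rho^D$ points and satisfies
$$\sum_{y_i\in T}\sigma_i|\theta_{i0}|A(y_i)\le C\sqrt{n\rho^D\log n}\ \max_{Y\cap T}|A|\quad\text{for all affine }A.\tag{9}$$
The first assertion is a Chernoff bound. For (9), apply Hoeffding's inequality to an orthonormal basis of the space of vectors $(|\theta_{i0}|A(y_i))_{y_i\in T}$, whose dimension is at most $D+1$. None of these events depends on $s$.

Let $\Omega_T=\inf_{y\in T}\Omega(y,\sqrt D\rho)$. There is an affine $A_T$ with $|g-A_T|\le C\rho\Omega_T$ on $Y\cap T$. Summing over the cubes of side $\rho$ gives $\sum_T\Omega_T\le\rho^{-D}I(\sqrt D\rho)$.

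Write $g$ as the affine function of the largest cube, plus the differences between the functions of each cube and its parent, plus a remainder. By (9), the first term contributes at most $C\sqrt{n\log n}$. The differences whose parents have side $\rho$ contribute at most
$$C\sqrt{n\log n}\ \rho^{1-D/2}I(\sqrt D\rho).$$
The remainder contributes at most $Cn\rho_*I(\sqrt D\rho_*)$. By Lemma 4.3, the total is at most
$$n^{3\kappa}\max_{n^{-1/D}\le\rho\le2}\sqrt n\,\rho^{1-D/2}(\rho+\rho_2)\le Cn^{3\kappa}\big(\sqrt n+n^{1-1/D}\rho_2\big).$$
Since $\rho_2\le n^{(\xi_k+\kappa-1)/D}$ and $\kappa$ is arbitrary, the result follows. ∎

## 5 Lower bounds and the exact exponent

We start from the moments of a true input distribution and move each $s_i$ in the direction $\sigma_i$. The task is to find how far the $s_i$ can move before any cut detects the change.

### 5.1 Neurons that linear cuts cannot constrain

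Let $\hat{\mathcal X}=\mathcal X$ without biases, and $\hat{\mathcal X}=\{\lambda(x,1):x\in\mathcal X,\ 0\le\lambda\le1\}$ with biases. Fix a ball $B(x_*,3\varrho)\subset\hat{\mathcal X}$ in $\mathbb R^{D+1}$. The set
$$\Sigma=\{\theta\in S^D:|\langle\theta,x_*\rangle|\le\varrho\}$$
is compact and has positive measure. For $\theta\in\Sigma$, the function $z_\theta$ takes both signs on $\mathcal X$.

We call neuron $i$ *$\varepsilon$-free* if $\theta_i\in\Sigma$ and $\varepsilon|\gamma_i|\le\mu(|F|)$ for every function
$$F=\ell+\sum_{j\in S}\gamma_j|z_j|,\qquad\ell\text{ affine},\quad i\in S,\quad|S|\le k.\tag{10}$$
This property does not depend on the signs $\sigma_j$. Taking $F=|z_i|-|z_j|$ shows that
$$|\theta_i\pm\theta_j|\ge c\varepsilon\quad\text{if $i$ is $\varepsilon$-free and $j\ne i$.}\tag{11}$$

Fix $i$ with $\theta_i\in\Sigma$. Write $\theta_j=\langle\theta_j,\theta_i\rangle(\theta_i+u_j)$ with $u_j\perp\theta_i$, so that $u_i=0$. Given $\theta_i$, the other $u_j$ are independent, with a bounded rotation-invariant density on $\theta_i^\perp$. We absorb the factor $|\langle\theta_j,\theta_i\rangle|$ into $\gamma_j$.

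**Lemma 5.1.** There is a constant $K>1$ with the following property. Let $F$ be as in (10) and $0<\rho\le1$. Suppose that no $|u_j|$ with $j\in S$ lies in $(\rho/K,\rho)$. Then
$$\rho^2\Big|\sum_{|u_j|<\rho}\gamma_j\Big|+\rho\,\Big|\sum_{|u_j|<\rho}\gamma_ju_j\Big|\le C_1\,\mu(|F|).$$

*Proof.* Call the two sums $\bar\gamma$ and $v$. With biases, extend $F$ homogeneously to $\hat{\mathcal X}$. In both cases $\int_{\hat{\mathcal X}}|F|\le C\mu(|F|)$.

The set $\hat{\mathcal X}$ contains all points $t\theta_i+x'$ with $|t|\le\varrho$ and $x'$ in a certain ball of radius $\varrho$ in $\theta_i^\perp$. For a small constant $\eta\le\varrho$, at least half of these $x'$ satisfy $|\langle v,x'\rangle|\ge\eta|v|$ and $|\langle u_j,x'\rangle|\ge\eta|u_j|$ for all $j\in S$.

Fix such an $x'$. As a function of $t$, the $j$th term of $F$ has its kink at $-\langle u_j,x'\rangle$. This kink lies outside $(-\eta\rho,\eta\rho)$ if $|u_j|\ge\rho$. For large $K$, it lies in $[-\eta\rho/2,\eta\rho/2]$ if $|u_j|\le\rho/K$. Hence, for a single affine function $A$,
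$$F=A(t)+\operatorname{sign}(t)\big(\bar\gamma t+\langle v,x'\rangle\big)\qquad(\eta\rho/2\le|t|\le\eta\rho).$$
The functions $1,t,|t|,\operatorname{sign}t$ are linearly independent on this set. By scaling and equivalence of norms, $\int|F|\,dt\ge c(\rho^2|\bar\gamma|+\rho|v|)$. Integrate over $x'$. ∎

**Lemma 5.2.** Suppose that $\theta_i\in\Sigma$, that $i$ is not $\varepsilon$-free, and that $C_1\varepsilon<1$. Then there are $p$ other neurons, $1\le p<k$, relabelled $1,\dots,p$, such that
$$r_1^2\le C\varepsilon,\qquad r_1\,\phi_1\cdots\phi_m\,r_{m+1}\le C\varepsilon\quad(1\le m\le\min\{p,D\}).$$
Here $r_m=|u_m|$, $r_{p+1}=1$, and $\phi_m=\operatorname{dist}\big(u_m/r_m,\operatorname{span}(u_1,\dots,u_{m-1})\big)$.

*Proof.* Take $F$ with $\gamma_i=1$ and $\mu(|F|)<\varepsilon$. List the other neurons of $S$ with $|u_j|<1$ in order of increasing $|u_j|$. Lemma 5.1 with $\rho=r_1$ gives $r_1^2\le C_1\varepsilon$. In particular, $p\ge1$.

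Let $\delta_0=r_1$, and let $\delta_m$ be the distance from $0$ to the affine hull of $u_1,\dots,u_m$. We prove by induction that $\delta_mr_{m+1}\le C\varepsilon$. The case $m=0$ is done. For $m\ge1$ there are three cases.

- If $r_{m+1}^2\le2C_1\varepsilon$, use $\delta_m\le r_{m+1}$.
- If $r_{m+1}<Kr_m$, use $\delta_mr_{m+1}\le K\delta_{m-1}r_m$.
- Otherwise, Lemma 5.1 applies with $\rho=r_{m+1}$. It gives $|1+\sum_{j\le m}\gamma_j|\le1/2$ and $|\sum_{j\le m}\gamma_ju_j|\le C_1\varepsilon/r_{m+1}$. Hence $\delta_m\le2C_1\varepsilon/r_{m+1}$.

For $2\le m\le D$, compute the volume of the simplex $\operatorname{conv}(0,u_1,\dots,u_m)$ in two ways. This gives
$$\frac{\delta_m}{\delta_{m-1}}=\frac{\operatorname{dist}(u_m,\operatorname{span}(u_1,\dots,u_{m-1}))}{\operatorname{dist}(u_m,\operatorname{aff}(u_1,\dots,u_{m-1}))}\ge\frac{\phi_m}2 .$$
Since $\delta_1=r_1$ and $\phi_1=1$, the lemma follows. ∎

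**Lemma 5.3.** For $\varepsilon=n^{(\xi_k-2-4\kappa)/D}$, each neuron is $\varepsilon$-free with probability at least $c$. If $k=2$, the same holds for $\varepsilon=c'n^{-1/D}$ with a small constant $c'$.

*Proof.* Condition on $\theta_i\in\Sigma$. If $k=2$ and $i$ is not free, Lemma 5.2 gives a neuron with $|u_j|\le C\varepsilon$. This has probability at most $Cn\varepsilon^D$, which proves the second assertion.

For general $k$, consider a fixed ordered tuple of $m\le D$ other neurons. Given $u_1,\dots,u_{j-1}$, the variables $r_j$ and $\phi_j$ are independent. They satisfy $\mathbb P(r_j\le t)\le Ct^D$ and $\mathbb P(\phi_j\le t)\le Ct^{D-j+1}$. So $\prod_{j\le m}r_j^D\phi_j^{D-j+1}$ has finite moments of every order in $(-1,0)$. By Markov's inequality and a union bound, with probability $1-o(1)$ all such tuples satisfy
$$\prod_{j=1}^mr_j^D\phi_j^{D-j+1}\ge n^{-m-\kappa}.\tag{12}$$

Suppose that (12) holds and $i$ is not free. For the tuple of Lemma 5.2, write $r_m=n^{(a_m-1)/D}$ and $\phi_1\cdots\phi_m=n^{-A_m/D}$, and put $\tau=\xi_k-3\kappa$. Lemma 5.2 gives
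$$2a_1\le\tau,\qquad a_{m+1}\le B_m:=A_m+\tau-a_1 .$$
Inequality (12) becomes
$$(D-m+1)A_m+\sum_{j<m}A_j\le D\sum_{j\le m}a_j+D\kappa .$$
For $m=1$ this says $a_1\ge-\kappa$, which contradicts $2a_1\le\tau$ if $\xi_k=0$.

If $\xi_k>0$, then $p\le D$. Substituting $A_j=B_j-\tau+a_1$ and $a_{j+1}\le B_j$ gives
$$(D-m+1)B_m\le D(\tau+\kappa)+(D-1)\sum_{j<m}B_j\qquad(1\le m\le p).$$
The solution of the corresponding equalities starts at $\tau+\kappa$, and the ratio of its $m$th term to the previous one is $(2D-m+1)/(D-m+1)$. By induction, $B_m\le(\tau+\kappa)/\xi_{m+1}$. Since $\xi_{p+1}\ge\xi_k$, we obtain the contradiction
$$1=a_{p+1}\le B_p\le\frac{\xi_k-2\kappa}{\xi_{p+1}}<1 .\qquad∎$$

### 5.2 The exponent for linear cuts

**Theorem 5.4.** Suppose that Assumption 2.2 holds. For every fixed $k\ge2$,
$$\mathbb EV_k=n^{\beta_k+o(1)},\qquad\mathbb EL_k=n^{\beta_k+o(1)} .$$
For DeepSDP itself, $\mathbb EV\asymp n^{1-1/D}$ if $D\ge3$, and $\mathbb EV=n^{1/2+o(1)}$ if $D=2$.

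*Proof.* The upper bounds are Propositions 3.2 and 4.4, and $\mathbb EV_k\ge\mathbb E\,\mathrm{OPT}\ge c\sqrt n$. Since $V\ge V_2$ and $L_k\ge V_k$, it suffices to prove $\mathbb EV_k\ge cn\varepsilon$ for the values of $\varepsilon$ in Lemma 5.3.

Take $\mathbf e=1$ and $\mathbf x_j=x_j$ in $L^2(\mu)$. Let $\Phi(\theta)\in\mathbb R^2$ consist of the mean and the standard deviation of $|z_\theta|$ under $\mu$. Then $|\Phi(\theta)-\Phi(\theta')|\le\|z_\theta-z_{\theta'}\|$ for all $\theta,\theta'\in\mathbb R^{D+1}$. We claim that
$$|\Phi(\theta)-\Phi(\theta')|\le\|z_\theta-z_{\theta'}\|-c|\theta-\theta'|\qquad(\theta\in\Sigma,\ \theta'\in S^D).\tag{13}$$

Near $\Sigma$, the map $\Phi$ is continuously differentiable. Its derivative in direction $v$ has the same norm as the projection of $\operatorname{sign}(z_\theta)z_v$ onto $\operatorname{span}(1,|z_\theta|)$. This norm equals $\|z_v\|$ only if $z_v=a\operatorname{sign}(z_\theta)+bz_\theta$ for some $a,b$. As $z_\theta$ changes sign, that forces $v\in\mathbb R\theta$.

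If $\theta'$ is near $-\theta$, then (13) holds because $\Phi$ is even. Otherwise, the direction of $\theta'-\theta$ is bounded away from $\pm\theta$. By compactness, $\Phi$ then contracts by a fixed factor on a fixed initial fraction of the segment $[\theta,\theta']$. This proves (13).

Let $\mathbf f$ be a unit vector orthogonal to $L^2(\mu)$, and let $\eta$ be a small constant. Define
$$s_i=\mu(|z_i|)+\eta\varepsilon\sigma_i\mathbf 1_{\{i\text{ free}\}},\qquad\mathbf a_i=s_i\mathbf e+\big(\|\mathbf z_i\|^2-s_i^2\big)^{1/2}\mathbf f .$$
On $\Sigma$, the inequalities $|\mu(z_\theta)|<\mu(|z_\theta|)<\|z_\theta\|$ hold with uniform margins. So (2) holds, with equal norms. The coordinates of $\mathbf a_i$ equal $\Phi(\theta_i)$ if $i$ is not free, and differ from it by $O(\eta\varepsilon)$ otherwise. Hence (11) and (13) imply (3).

A linear cut corresponds to a function $F\ge0$ of the form (10). Its value at our point is
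$$\mu(F)+\eta\varepsilon\sum_{j\in S\text{ free}}\sigma_j\gamma_j\ge(1-k\eta)\,\mu(F)\ge0 .$$
So the point is feasible. Freeness is independent of the signs, and therefore (1) has expectation $\frac12\eta\varepsilon\,\mathbb E\#\{\text{free neurons}\}\ge cn\varepsilon$. ∎

### 5.3 Quadratic cuts

In this subsection the NN has no biases and $\mathcal X=B(0,1)$, so $D=d-1$. We first show that the repeated nonlinearities already achieve the best exponent available from pairs of neurons.

**Theorem 5.5.** The estimates of Theorem 5.4 for $V_k$ and $V$ still hold after all quadratic cuts on two neurons are added.

*Proof.* Only the lower bound $cn\varepsilon$ needs proof. Fix $0<\tau\le(d+14)^{-1/2}$ so small that $\tau\cos(\pi/8)=p\,\mu(|z_i|)$ with $p\le1$. Take orthonormal vectors $\mathbf e,\mathbf f,\mathbf x_1/\tau,\dots,\mathbf x_d/\tau$. Define angles $\alpha_i$ near $\pi/8$ and vectors $\mathbf a_i$ by
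$$\tau\cos\alpha_i=\tau\cos\tfrac\pi8+\eta\varepsilon\sigma_i\mathbf 1_{\{i\text{ free}\}},\qquad\mathbf a_i=\tau(\cos\alpha_i\,\mathbf e+\sin\alpha_i\,\mathbf f).$$
For small $\eta$, a linear cut $F\ge0$ has value at least $(p-k\eta)\mu(F)+(1-p)F(0)\ge0$. The expected objective is at least $cn\varepsilon$, as before.

For each pair $i,j$, we now exhibit a random input in $\mathcal X$ that reproduces all inner products among $\mathbf e$, the $\mathbf x_l$, $\mathbf a_i$ and $\mathbf a_j$. This verifies every quadratic cut on the pair, including admissibility, (2) and (3).

Changing the sign of $w_j$ does not affect $|z_j|$, so assume that $w_i$ and $w_j$ form an angle $\omega\le\pi/2$. By (11), $|\alpha_i-\alpha_j|\le\omega$ for small $\eta$. Put $\chi=(\omega+\alpha_i+\alpha_j)/2\in[\pi/12,5\pi/12]$. The angles $\chi-\alpha_i$ and $\chi-\alpha_j$ are nonnegative and sum to $\omega$. Hence, in suitable orthonormal coordinates,
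$$w_i=(\cos(\chi-\alpha_i),\ \sin(\chi-\alpha_i),\ 0,\dots),\qquad w_j=(\cos(\chi-\alpha_j),\ -\sin(\chi-\alpha_j),\ 0,\dots).$$
Let $(x_1,x_2)$ equal $(\pm\tau/\cos\chi,0)$ with probability $\cos^2\chi$, and $(0,\pm\tau/\sin\chi)$ otherwise. Let the other coordinates be $\pm\tau$, with all signs uniform and independent.

Then $|x|^2\le\tau^2(d+14)\le1$. The input is symmetric, with covariance $\tau^2I$. The means of $|z_i|$, $|z_j|$ and $|z_iz_j|$ are $\tau\cos\alpha_i$, $\tau\cos\alpha_j$ and $\tau^2\cos(\alpha_i-\alpha_j)$, as required. ∎

**Theorem 5.6.** Let $W_k$ be the value of DeepSDP with all quadratic cuts on $k$ neurons. For $2\le k\le n$,
$$\mathbb EW_k\ge c_d\,k^{-6}\,n^{1-8/(d-2)} .$$

*Proof.* Here constants depend only on $d$. Call $i$ *regular* if, for all distinct $j,l\ne i$, the parallelepiped spanned by $w_i,w_j,w_l$ has volume at least $\delta=cn^{-2/(d-2)}$. This volume is $\sin\omega\cdot\operatorname{dist}(w_l,\operatorname{span}(w_i,w_j))$, where $\omega$ is the angle between $w_i$ and $w_j$. The distance is below $t$ with probability at most $t^{d-2}$, and $\mathbb E\sin^{2-d}\omega<\infty$. By a union bound, $i$ is regular with probability at least $1/2$.

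Consider a quadratic cut on $S$. After each $a_j^2$ is replaced by $z_j^2$, it reads
$$F=q+\sum_j\ell_j|z_j|+\sum_{j<l}Q_{jl}|z_j||z_l|\ge0,$$
with $q$ quadratic and each $\ell_j$ affine. Put $Q_{lj}=Q_{jl}$ and $r=c'\delta/k$ with $c'$ small, and let $|\ell_i|_*$ be the norm of the coefficient vector of $\ell_i$. We claim that
$$|\ell_i|_*+\sum_{j\ne i}|Q_{ij}|\le Ckr^{-4}\mu(F)\qquad\text{for regular }i\in S.\tag{14}$$

Fix $j$. At least half of the points $x'\perp w_i,w_j$ with $|x'|\le1/2$ satisfy $|z_l(x')|\ge c\delta/(k\sin\omega)$ for all other $l\in S$. Move from such a point, parallel to $\operatorname{span}(w_i,w_j)$, over the square $|z_i|,|z_j|\le r$. The displacement is at most $2r/\sin\omega$. Since $\sin\omega\ge\delta$, we stay in $\mathcal X$, and no other $z_l$ changes sign.

On this square, $F-Q_{ij}|z_i||z_j|$ is a quadratic polynomial plus affine multiples of $|z_i|$ and $|z_j|$. The distributional derivative $\partial_{z_i}^2\partial_{z_j}^2$ annihilates these functions but not $|z_i||z_j|$. By equivalence of norms and scaling, $\iint F\,dz_i\,dz_j\ge cr^4|Q_{ij}|$. Integrating over $x'$ gives $|Q_{ij}|\le Cr^{-4}\mu(F)$.

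Similarly, for at least half of the points $x'\perp w_i$ with $|x'|\le1/2$, no other $z_l$ changes sign on the segment $x'+tw_i$, $|t|\le r$. There $F$ is a quadratic polynomial in $t$ plus $(\zeta_0+\zeta_1t)|t|$, so $|\zeta_0|+|\zeta_1|\le Cr^{-3}\int F\,dt$. Moreover,
$$|\ell_i(x')|+|\partial_{w_i}\ell_i|\le|\zeta_0|+|\zeta_1|+2\sum_{j\ne i}|Q_{ij}|.$$
The coefficients of an affine function on a ball are controlled by its $L^1$ norm on any subset of half the measure. Integrating over $x'$ therefore proves (14).

Take $\mathbf e=1$ and $\mathbf x_j=x_j$ in $L^2(\mu)$, and let $\mathbf a_i=|z_i|$ if $i$ is not regular. For regular $i$, let
$$\mathbf a_i=\big(1-\varepsilon/\|z_i\|\big)|z_i|+\varepsilon\sigma_i\mathbf e+\mathbf f_i .$$
Here the $\mathbf f_i$ are orthogonal to $L^2(\mu)$ and to each other. The first two terms together have norm at most $\|z_i\|$, so we can choose $\|\mathbf f_i\|$ to make $\|\mathbf a_i\|=\|\mathbf z_i\|$.

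Compared with the true moments of $\mu$, only the inner products that multiply the coefficients in (14) have changed, each by $O(\varepsilon)$. So the cut has value at least $(1-C\varepsilon k^2r^{-4})\mu(F)$. This is nonnegative for $\varepsilon=c\delta^4k^{-6}$. The expectation of (1) is at least $n\varepsilon/4$. ∎

For $d\ge19$ we have $8/(d-2)<1/2$. Thus $\mathbb EW_k/\mathbb E\,\mathrm{OPT}$ grows at least as a power of $n$ whenever $k=n^{o(1)}$.

## 6 Conclusion

The repeated nonlinearities let DeepSDP cancel neurons of opposite sign by transport, which gains a factor of order $n^{1/D}$ on random NNs with $D\ge3$. Linear cuts on larger groups can gain this factor at most once more, up to $n^{o(1)}$. Since $\xi_k\le2^{2-k}$, each additional neuron in a cut removes at least half of the exponent that remains to be gained. The true exponent is reached by groups of two neurons for $D=2$, three for $D=3$ and six for $D=4$, and by no fixed group size for $D\ge5$.

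These results are asymptotic in the width at fixed dimension, and we have not tracked how the constants depend on $d$. We have also not determined the exact exponent for quadratic cuts on $k\ge3$ neurons. In the setting of Section 5.3, it lies between $1-8/(d-2)$ and $\beta_k$.
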